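# THE COST OF TUNING A CLASS OF FAST ITERATIVE SHRINKAGE THRESHOLDING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Cheng, Ye and Zhang defined a class of FISTA schemes by mixing two momentum sequences with a weight $\theta\in[0,1]$. We study how much a good weight can gain and what it costs to find one. We work under the parameter conditions of their $O(1/k^2)$ theorem and assume that the first nonzero momentum coefficient depends on $\theta$. For every $\varepsilon\in(0,1/2)$ and all large $N$, we construct smooth convex problems of dimension $4N+3$ on which the error of the $N$-th iterate vanishes on any prescribed subset of $2^{(1/2-\varepsilon)N}$ weights and has the worst-case order $1/N^2$ on the others. Finding a weight that is optimal up to a sufficiently small multiple of $1/N^2$ needs $2^{(1/2-\varepsilon)N}$ oracle calls in the worst case, and for smooth problems the exponent $1/2$ is sharp. Learning such a weight from examples takes $\Theta(N)$ training problems. Finally, let $N\le Q\le 2^{(1/2-\varepsilon)N}$. In high dimension, no randomized first-order method with $Q$ oracle calls can guarantee an error below order $1/Q^2$, even if some weight is promised to solve the problem exactly in $N$ iterations.

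**Key words:** *FISTA, momentum parameter, oracle complexity, sample complexity, algorithmic stability*

**Mathematics Subject Classification:** *90C25, 90C60, 65Y20, 68Q32*

## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x):=f(x)+r(x). \tag{1.1}$$

Here $f$ is convex with an $L_f$-Lipschitz gradient, $r$ is closed, proper and convex, and the minimum $\phi^*$ is attained. For $0<\gamma\le 1/L_f$, let $P(y)=\operatorname{prox}_{\gamma r}(y-\gamma\nabla f(y))$.

Nesterov's method [12] and the algorithm FISTA of Beck and Teboulle [4] reach the rate $O(1/k^2)$ with iterations of the form

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=P(y^k),\qquad \beta_k=\frac{w_k-1}{w_{k+1}}. \tag{1.2}$$

Chambolle and Dossal [5] and Liang, Luo and Schönlieb [10] took for $w_k$, respectively, the sequences

$$T_k=\frac{k+a-1}{a}\qquad\text{and}\qquad t_1=1,\quad t_{k+1}=\frac{p+\sqrt{q+4t_k^2}}{2}. \tag{1.3}$$

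The observed speed depends strongly on these parameters. To obtain a further gain, Zhou, Cheng, Ye and Zhang [16] proposed the mixture

$$w_k(\theta)=\theta T_k+(1-\theta)t_k,\qquad \theta\in[0,1]. \tag{1.4}$$

They proved the rate $O(1/k^2)$ for every weight $\theta$ when $a\ge2$, $p,q>0$ and $p+\sqrt q\le1$. They also relaxed the restart test of O'Donoghue and Candès [13]. Their experiments fix $\theta=1/2$, which leaves open what can be achieved by optimizing the weight.

Rules for choosing a momentum parameter are known under additional structure. Liang et al. [10] analyzed least squares, and Aujol et al. [2] chose the parameter by optimizing an upper bound under quadratic growth. Gupta and Roughgarden [8] proposed learning a parameter from sample problems and gave sample upper bounds for the step size of gradient descent. On the question of stability, Chen, Jin and Yu [6] obtained polynomial bounds for Nesterov's method on quadratics. Attia and Koren [1] showed that on general smooth convex functions, varying curvature can separate two nearby trajectories exponentially fast.

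We use this last mechanism too. A lower bound for tuning needs more than one unstable pair of trajectories: exponentially many weights must be controlled independently, and their errors must differ at the scale of the worst-case bound. We know of no earlier lower bound of this kind, nor of a determination of the exponential base.

Our results are as follows. They hold under Assumption 2.1 below, for fixed $\varepsilon\in(0,1/2)$ and large $N$, with $\gamma=1$ and initial distance to the solution set at most one.

(1) If $r=0$, the error of $x^N$ is $O(2^{N/2})$-Lipschitz in $\theta$. Conversely, in dimension $4N+3$ it can be made zero or of order $1/N^2$, independently, at $2^{(1/2-\varepsilon)N}$ weights.

(2) If $r=0$, a weight whose error is within $\delta/N^2$ of the best can be found with $O(N^32^{N/2}/\delta)$ oracle calls. For a small $\delta$ depending on $\varepsilon$, every randomized method needs $2^{(1/2-\varepsilon)N}$ calls in the worst case.

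(3) Let $N\le Q\le2^{(1/2-\varepsilon)N}$. On high-dimensional problems that some weight solves exactly in $N$ iterations, every randomized first-order method with $Q$ calls still has worst-case error $\Omega(1/Q^2)$.

(4) For each sufficiently small fixed $\delta$, learning a weight whose expected error is within $\delta/N^2$ of the best takes $\Theta(N)$ training problems.

Section 2 collects standard facts. Section 3 proves (1), and Section 4 derives (2)–(4). Section 5 concludes the paper.

All norms are Euclidean, and $\mathbb C^\ell$ is regarded as $\mathbb R^{2\ell}$. For a sequence $z_k$ we write $\dot z_k=z_k-z_{k-1}$, and $s_+=\max\{s,0\}$. The positive constants $c,C$ may change from line to line. They depend only on the two mixed sequences and, where it is present, on $\varepsilon$.

## 2 Preliminaries

Only the following properties of the two sequences are used.

**Assumption 2.1.** We have $T_1=t_1=1$, and all increments $T_{k+1}-T_k$ and $t_{k+1}-t_k$ lie in $[\lambda,1/2]$ for some $\lambda>0$. Moreover, the coefficients defined by (1.2) and (1.4) satisfy $\beta_2(0)\ne\beta_2(1)$.

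Under the conditions of [16], the first part holds with $\lambda=\min\{1/a,p/2\}$. Since $\beta_2(1)=1/(a+2)$, the second part excludes at most one $a$ for each pair $(p,q)$. It holds for the values $a=2.1$, $p=0.98$, $q=10^{-4}$ used in [16]. The assumption also holds for two distinct Chambolle–Dossal sequences with $a\ge2$. Hence our results apply to tuning $a$ over any interval $[a_0,a_1]$ with $2\le a_0<a_1$.

By rescaling we take $\gamma=1$. Let $\mathcal P$ be the class of instances $(f,r,x^1)$, in any dimension, with $L_f\le1$ and $\operatorname{dist}(x^1,\operatorname{Argmin}\phi)\le1$. Let $\mathcal S\subset\mathcal P$ consist of those with $r=0$. For a general step $\gamma$ and distance bound $R$, all errors are multiplied by $R^2/\gamma$. As in [16], the iteration starts with $x^0=x^1$.

**Lemma 2.2.** *Define $\tau_1=0$ and $\tau_{k+1}=1+\beta_k\tau_k$. Uniformly in $\theta\in[0,1]$,*

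$$0\le\beta_k<1,\qquad 1-\beta_k\le\frac{3}{2\lambda k},\qquad |\beta_k'(\theta)|\le C,\qquad \beta_2\le\frac13,\qquad \beta_3\ge\frac{4\lambda}{5},$$

*and $\lambda k/2\le\tau_k\le k$ for $k\ge2$. Also $|\beta_2'(\theta)|\ge c$.*

*Proof.* The displayed bounds follow from $1-\beta_k=(1+w_{k+1}-w_k)/w_{k+1}$ and $1+\lambda k\le w_{k+1}\le1+k/2$. Clearly $\tau_k\le k$. We have $\tau_2=1\ge w_3/2$, and $\tau_k\ge w_{k+1}/2$ implies $\tau_{k+1}\ge(w_k+1)/2\ge w_{k+2}/2$. Finally, $\beta_2$ is a nonconstant ratio of affine functions of $\theta$, so its derivative does not vanish on $[0,1]$. □

We recall the inequality [5, Lemma 3.1]

$$\phi(P(y))+\tfrac12\|P(y)-x\|^2\le\phi(x)+\tfrac12\|y-x\|^2\qquad\text{for all }x,y. \tag{2.1}$$

The next lemma is the standard estimate of [4, 5], adjusted to the initialization $x^0=x^1$.

**Lemma 2.3.** *For an instance in $\mathcal P$, let $x^*$ be the minimizer nearest to $x^1$. For all $\theta$ and $k\ge2$,*

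$$\|x^k-x^*\|\le3,\qquad \phi(x^k)-\phi^*\le\frac{9}{2\lambda^2k^2}.$$

*Proof.* Put $\tilde x^k=x^{k-1}+w_k(x^k-x^{k-1})$ and $\mathcal E_k=2w_k^2(\phi(x^k)-\phi^*)+\|\tilde x^k-x^*\|^2$. Apply (2.1) with $y=y^k$ and $x=(1-1/w_{k+1})x^k+x^*/w_{k+1}$. Since $w_{k+1}^2-w_{k+1}\le w_k^2$, this gives $\mathcal E_{k+1}\le\mathcal E_k$ for $k\ge2$. With $y=x^1$ and $x=x^*$ it gives $\mathcal E_2\le 9/4+4\le9$. It remains to note that $w_k\ge\lambda k$ and that $x^k$ is a convex combination of $x^{k-1}$ and $\tilde x^k$. □

Our examples are Moreau envelopes $f(y)=\min_x\{F(x)+\frac12\|x-y\|^2\}$ of finite convex functions $F$. Such an $f$ is convex, has a 1-Lipschitz gradient, and has the same minimum and minimizers as $F$. Furthermore $y-\nabla f(y)=\operatorname{prox}_F(y)$, which is the unique point $x$ with $y-x\in\partial F(x)$; see [3]. The following facts are immediate from the definition.

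**Lemma 2.4.** *(i) If a convex function $\tilde F\ge F$ agrees with $F$ at $\operatorname{prox}_F(y)$, then the two envelopes have the same value and gradient at $y$.*

*(ii) If $F\ge H$ and $H$ is $\Lambda$-Lipschitz, then $f\ge H-\Lambda^2/2$.*

## 3 Algorithm and Its Sensitivity

We study the scheme of [16] with a fixed horizon.

**Algorithm 3.1.**

Step 0. Choose $x^0=x^1$, a weight $\theta\in[0,1]$ and a horizon $N\ge2$.

Step 1. For $k=1,\dots,N-1$, compute $x^{k+1}$ from (1.2) and (1.4).

Step 2. Return $x^N(\theta)$.

Its normalized error is

$$E_N(\theta)=N^2\big(\phi(x^N(\theta))-\phi^*\big).$$

By Lemma 2.3, $0\le E_N\le C$ on $\mathcal P$.

### 3.1 An upper bound

**Theorem 3.2.** *Under Assumption 2.1, every instance in $\mathcal P$ satisfies*

$$|E_N(\theta)-E_N(\theta')|\le CN^2\Lambda_N|\theta-\theta'|.$$

*Here $\Lambda_N=3^N$ in general, $\Lambda_N=2^{N/2}$ if $r=0$, and $\Lambda_N=N^2$ if $r=0$ and $f$ is quadratic.*

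*Proof.* The vector $y^{N-1}-x^N+\nabla f(x^N)-\nabla f(y^{N-1})$ lies in $\partial\phi(x^N)$ and has norm at most $C$ by Lemma 2.3. So it suffices to prove $\|\xi_N\|\le C\Lambda_N|\theta-\theta'|$, where $\xi_k=x^k(\theta)-x^k(\theta')$.

Write $y^k(\theta)-y^k(\theta')=\xi_k+\mu_k$. Then $\xi_0=\xi_1=0$, and Lemmas 2.2 and 2.3 give

$$\|\mu_k\|\le\|\dot\xi_k\|+C|\theta-\theta'|. \tag{3.1}$$

Since $P$ is nonexpansive, $\|\xi_{k+1}\|\le2\|\xi_k\|+\|\xi_{k-1}\|+C|\theta-\theta'|$. This proves the general case.

If $r=0$, then $P=I-\nabla f$ is firmly nonexpansive [3], so $\langle\xi_{k+1},\xi_k+\mu_k-\xi_{k+1}\rangle\ge0$. Put $V_k=(\|\xi_k\|^2+2\|\dot\xi_k\|^2)^{1/2}$. Expanding both sides shows that

$$2\big(\|\xi_k\|^2+2\|\mu_k\|^2\big)-V_{k+1}^2=4\langle\xi_{k+1},\xi_k+\mu_k-\xi_{k+1}\rangle+\|\xi_{k+1}-2\mu_k\|^2. \tag{3.2}$$

The right side is nonnegative. With (3.1) we obtain $V_{k+1}\le\sqrt2\,V_k+C|\theta-\theta'|$, which proves the second case.

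If moreover $f$ is quadratic with Hessian $A$, apply (2.1) to $\frac12\langle A\cdot,\cdot\rangle$ with $y=\xi_k+\mu_k$ and $x=\xi_k$. By (3.1), the quantity $(\langle A\xi_k,\xi_k\rangle+\|\dot\xi_k\|^2)^{1/2}$ grows by at most $C|\theta-\theta'|$ per step. Summing the resulting bounds on $\|\dot\xi_k\|$ proves the last case. □

### 3.2 A family of hard problems

The following theorem shows that the base $\sqrt2$ cannot be lowered.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1/2)$. There is $c>0$ such that, for all large $N$, there are $K\ge4\cdot2^{(1/2-\varepsilon)N}$ disjoint intervals $I_i\subset(0,1)$ and points $\theta_i\in I_i$ with the following property. For every $S\subset\{1,\dots,K\}$ and every integer $Q\ge N$, some instance in $\mathcal S$ of dimension $4Q+3$ satisfies:*

*(i) $x^N(\theta_i)$ is a minimizer for every $i\in S$;*

*(ii) $\phi(x^k(\theta))-\phi^*\ge c/Q^2$ for all $k\le Q$ and all $\theta\in[0,1]\setminus\bigcup_{i\in S}I_i$.*

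The construction has four parts.

- Two coordinates act as a clock, so that a different convex function is applied at each step.
- One coordinate reads $\theta$ at step 3. For the selected weights, it causes a tiny displacement along a hidden direction.
- The clock amplifies this displacement until the iterate reaches the solution set.
- All other weights are left with a smoothed maximum of coordinates, the classical hard function of [11, 9].

Prescribing a trajectory through a smoothed maximum of supporting functions is the idea of convex interpolation [14].

We may assume $\varepsilon\le\lambda^2/200$. After exchanging the two sequences if necessary, we may also assume $\beta_2'\ge c>0$. Throughout, $N$ is large. Set

$$m=\lfloor\varepsilon N/3\rfloor,\qquad n=N-3m,\qquad J=N-2m,\qquad \sigma=\tau_J(0)/6.$$

Then $n\ge N/2$, and Lemma 2.2 gives

$$\frac{\lambda N}{24}\le\sigma\le\frac N6,\qquad 1-\beta_k\le\frac3{\lambda N}\quad(k\ge n),\qquad \prod_{k=n}^{N-1}\beta_k\ge\frac12. \tag{3.3}$$

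**The clock.** Let $\alpha_k=2-k/N$. Let $b_J=4\sigma$, $b_{J+1}=3\sigma$, and $b_k=0$ otherwise. Define $z_k(\theta)=(u_k,h_k)\in\mathbb R^2$ by $z_0=z_1=0$ and

$$\dot z_k=\beta_{k-1}\dot z_{k-1}+(\alpha_k,1-b_k)\quad(2\le k<N),\qquad \dot z_N=\beta_{N-1}\dot z_{N-1}. \tag{3.4}$$

**Lemma 3.4.** *There are affine functions $\Gamma_2,\dots,\Gamma_N$, independent of $\theta$, with $\nabla\Gamma_j=-(\alpha_j,1-b_j)$, and a constant $c_1>0$, such that for $0\le\theta\le N^{-6}$ and $2\le j,k\le N$:*

*(a) $\Gamma_k(z_k)-\Gamma_j(z_k)\ge c_1k(k-j)^2/N$;*

*(b) $\Gamma_k(z_k)-\Gamma_J(z_k)\ge c_1N^2\max\{1,k-J\}$ if $k\ne J$;*

*(c) $\Gamma_k(z_k)\ge c_1N(N-k)$ if $k<N$, and $\Gamma_N(z_N)\le0$.*

*Proof.* We first take $\theta=0$ and construct $\Gamma_j(u,h)=A_j(u)+B_j(h)-h$.

Let $A_j$ have slope $-\alpha_j$, and let $A_l$ and $A_{l+1}$ agree at $u_{l+1/2}=(u_l+u_{l+1})/2$. This determines the $A_j$ up to a common constant, and

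$$A_{l+1}(u)-A_l(u)=(u-u_{l+1/2})/N.$$

We have $\dot u_l\ge\tau_l$ for $l<N$ and $\dot u_N\ge\tau_N-1$, so $\dot u_l\ge cl$ for $l\ge2$. Hence $u_k-u_{l+1/2}\ge ck(k-l)$ for $l<k$, and $u_{l+1/2}-u_k\ge ck(l+1-k)$ for $l\ge k$. Summing over $l$ gives

$$A_k(u_k)-A_j(u_k)\ge ck(k-j)^2/N. \tag{3.5}$$

Next, $\dot h_k=\tau_k$ for $k<J$, $\dot h_J=2\sigma$, and $\dot h_{J+1}=2\sigma\beta_J+1-3\sigma$. For $k>J$ we have $|\dot h_k|\le N$ and $\tau_k\le N$. By (3.3), in each later step these two numbers change by at most $4/\lambda$. Thus

$$\max\{|\dot h_k+\sigma|,\ |\tau_k-6\sigma|\}\le\frac{4(k-J)}\lambda\le\frac\sigma2\qquad(J<k\le N). \tag{3.6}$$

Put $\chi=(h-h_J)/\sigma$ and define

$$B_J=\sigma^2(4\chi+5),\qquad B_{J+1}=\sigma^2(3\chi+9/2),\qquad B_j=0\ \text{ otherwise}.$$

Along the trajectory, $\chi_k\le-2$ for $k<J$, $\chi_J=0$, and $\chi_{J+1}=-1+O(1/N)$. For $k\ge J+2$ we have $\chi_k\le-2-(k-J-2)/2+O(1/N)$. Substitution shows that $B_k(h_k)\ge B_j(h_k)$ for all $j$, and that

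$$B_k(h_k)-B_J(h_k)\ge\tfrac13\sigma^2\max\{1,k-J\}\qquad(k\ne J).$$

Together with (3.5), this gives (a) and (b).

Let $\Phi_k=A_k(u_k)-h_k$, and choose the free constant so that $\Phi_N=-\sigma$. Since $\alpha_j\ge1$, we have $\Phi_{k-1}-\Phi_k\ge\dot u_k+\dot h_k$. This is positive for $k\le J$ and at least $3\sigma$ for $k>J$, by (3.6). Hence $\Phi_k\ge2\sigma\min\{N-k,m\}$ for $k<N$. As $B_k(h_k)\ge0$ and $B_N=0$, we obtain (c), with $\Gamma_N(z_N)=-\sigma$.

Finally let $0\le\theta\le N^{-6}$. All increments in (3.4) are $O(N)$, and $|\beta_k(\theta)-\beta_k(0)|\le C\theta$. Two summations give $\|z_k(\theta)-z_k(0)\|\le CN^3\theta$. Each $\Gamma_j(z_k)$ therefore changes by at most $CN^4\theta\le CN^{-2}$. Apart from the trivial case $j=k$ of (a), all margins found above are at least $c/N$. So the inequalities persist with a smaller constant. □

**The amplifier.** Let $\kappa\in(0,1)$ be a constant, to be fixed in Lemma 3.6. Put

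$$\omega_k=-\exp\big(\mathrm i\pi(k-n)/4\big),\qquad \rho=\frac{\kappa m^2}{12},\qquad \Delta=2^{-(1/2-3\varepsilon/4)N}.$$

Define complex numbers $\zeta_k(\theta)$ by $\zeta_0=\zeta_1=\zeta_2=0$ and

$$\zeta_3=\kappa\,\omega_3\prod_{k=3}^{n-1}\frac{\sqrt2}{1+\beta_k}.$$

For $k\ge4$, let $\hat\zeta_k=\zeta_{k-1}+\beta_{k-1}\dot\zeta_{k-1}$. If $k\le n$, let $\zeta_k$ be the orthogonal projection of $\hat\zeta_k$ onto the line $\mathbb R\omega_k$. Let $\zeta_J=0$, and let $\zeta_k=\hat\zeta_k$ for the remaining $k\le N$.

**Lemma 3.5.** *For every $\theta$ we have $|\zeta_3|\le\Delta$, $|\hat\zeta_k|\le3\kappa$ for $4\le k\le n$, and $|\hat\zeta_J|\le\kappa N$. Moreover,*

$$|\zeta_k|\le\begin{cases}\kappa k/n,&k\le n,\\ 3\kappa(k-n),&n<k\le J,\\ \kappa N(k-J),&J<k\le N,\end{cases}\qquad\text{and}\qquad \operatorname{Re}\zeta_k\ge\rho\quad(N-m\le k\le N).$$

*Proof.* The direction $\omega_{k+1}$ makes the angle $\pi/4$ with $\omega_k$ and is orthogonal to $\omega_{k-1}$. By induction, $\zeta_k=|\zeta_k|\omega_k$ for $k\le n$, and

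$$|\zeta_{k+1}|=\frac{1+\beta_k}{\sqrt2}\,|\zeta_k|\qquad(3\le k<n). \tag{3.7}$$

In particular $\zeta_n=-\kappa$. Since $(1+\beta_k)/2\ge\exp(\beta_k-1)$, Lemma 2.2 gives $|\zeta_3|\le N^C2^{-n/2}\le\Delta$.

From some constant index $k_0$ on, the factor in (3.7) is at least $1+1/k$, so $|\zeta_k|/k$ is nondecreasing for $k_0\le k\le n$. For $k<k_0$ we have $|\zeta_k|\le2^{k_0}\Delta\le\kappa/n$. This proves the bounds on $\zeta_k$ and $\hat\zeta_k$ for $k\le n$.

Next, $|\dot\zeta_n|\le2\kappa$ and $\operatorname{Re}\dot\zeta_n=-\kappa\beta_{n-1}/(1+\beta_{n-1})\le-\kappa/3$. For $n<k<J$, (3.3) shows that $\dot\zeta_k$ equals $\dot\zeta_n$ times a factor in $[1/2,1]$. This gives the middle bound, together with

$$|\zeta_{J-1}|,\ |\hat\zeta_J|\le3\kappa m\le\kappa N,\qquad \operatorname{Re}\zeta_{J-1}\le-\kappa m/6.$$

For $k>J$, the increment $\dot\zeta_k$ equals $\dot\zeta_J=-\zeta_{J-1}$ times a factor in $[1/2,1]$. The last two assertions follow. □

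**The objective.** Take an integer $\ell\ge2Q$ and real orthonormal vectors $e_1,\dots,e_{2Q}\in\mathbb R^\ell$. Let $e=(2Q)^{-1/2}\sum_\nu e_\nu$. The variable is

$$x=(s,z,v)\in\mathbb R\times\mathbb R^2\times\mathbb C^\ell,$$

and we write $v_\nu=e_\nu^Tv\in\mathbb C$. Define

$$D_j(v)=3\kappa\operatorname{dist}(v,\omega_j\mathbb R^\ell)\quad(4\le j\le n),\qquad D_J(v)=\kappa N\|v\|,$$

and $D_j=0$ for all other $j$. With $\eta=\rho/(3(2Q)^{3/2})$, let

$$H_0(v)=N(\|v\|-N^2),\qquad H_\nu(v)=\eta\big(3\eta(2Q+1-\nu)-\operatorname{Re}v_\nu\big)\quad(1\le\nu\le2Q).$$

These functions are combined in

$$G(z,v)=\max\Big\{0,\ \max_{0\le\nu\le2Q}H_\nu(v),\ \max_{2\le j\le N}\big[\Gamma_j(z)+D_j(v)\big]\Big\}.$$

It remains to define the part that reads $\theta$. The decreasing map $\theta\mapsto1-\beta_2(\theta)$ sends $(0,N^{-6})$ onto an interval of length at least $cN^{-6}$. This interval contains $K\ge4\cdot2^{(1/2-\varepsilon)N}$ disjoint intervals

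$$U_i=[s^{(i)}-2\Delta,\ s^{(i)}+2\Delta].$$

Let $I_i$ and $\theta_i$ be the preimages of $U_i$ and $s^{(i)}$, and put $\Delta_i=|\zeta_3(\theta_i)|\le\Delta$. Let $s_*=1-\beta_2(0)-\lambda/2$. Then $s_*\ge5/12$ and $U_i\subset(s_*,1)$. Define

$$W_0(s,v)=\tfrac12(s_+^2-s_*^2)+\Delta\|v\|,$$

$$W_i(s,v)=s^{(i)}s-\tfrac12(s^{(i)})^2-\tfrac12s_*^2+2\Delta^2-\Delta_i\operatorname{Re}(\omega_3^{-1}e^Tv)\qquad(1\le i\le K).$$

For $s\ge0$ we have $W_i-W_0\le2\Delta^2-\frac12(s-s^{(i)})^2$, and for $s<0$ we have $W_i-W_0\le2\Delta^2-\frac12(s^{(i)})^2$. Therefore

$$W_i(s,v)<W_0(s,v)\qquad\text{whenever }s\notin U_i. \tag{3.8}$$

Finally, set

$$F_S(s,z,v)=G(z,v)+\max\Big\{0,\ W_0(s,v),\ \max_{i\in S}W_i(s,v)\Big\}. \tag{3.9}$$

This is a finite, nonnegative convex function. We apply (1.2) to its Moreau envelope $f_S$, with $r=0$ and $x^0=x^1=(4,0,0)$. Thus $P=\operatorname{prox}_{F_S}$.

### 3.3 Analysis of the iterates

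We begin with the selected weights.

**Lemma 3.6.** *The constant $\kappa$ can be chosen so that $F_S(x^N(\theta_i))=0$ and $\|x^N(\theta_i)-x^1\|\le CN^2$ whenever $i\in S$.*

*Proof.* Let $\theta=\theta_i$. Put $s_0=s_1=4$, $s_2=2$, $s_3=s^{(i)}$, and $\dot s_k=\beta_{k-1}\dot s_{k-1}$ for $k\ge4$. We claim that

$$x^k=(s_k,z_k,\zeta_ke)\qquad(k\le N).$$

It suffices to check that these points satisfy $y^{k-1}-x^k\in\partial F_S(x^k)$ for $2\le k\le N$.

We first identify a maximal term in $G$. By construction $D_k(\zeta_ke)=0$. For $4\le j\le n$ and $j\ne k$, Lemma 3.5 gives

$$D_j(\zeta_ke)\le3\kappa|\zeta_k|\le C\kappa^2k(k-j)^2/N,$$

with $C$ independent of $\kappa$. For $k>J$ this uses $k-j\ge m$. The same lemma gives

$$D_J(\zeta_ke)\le\kappa^2N^2\max\{1,k-J\},\qquad H_0(\zeta_ke)\le0.$$

For $\nu\ge1$,

$$H_\nu(\zeta_ke)\le\frac{\rho}{12Q^2}(\rho-\operatorname{Re}\zeta_k).$$

This is at most $\kappa^2N^2$ for every $k$, and at most $0$ for $k\ge N-m$.

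Now compare these bounds with Lemma 3.4. If $\kappa$ is small in terms of $c_1$ and $\varepsilon$, then $\Gamma_k+D_k$ attains the maximum in $G(z_k,\zeta_ke)$ for $2\le k<N$, and $G(z_N,\zeta_Ne)=0$.

For $k<N$, the $z$-component of $y^{k-1}-x^k$ is $\nabla\Gamma_k$ by (3.4). For $4\le k<N$, the $v$-component is $(\hat\zeta_k-\zeta_k)e$, and it lies in $\partial D_k(\zeta_ke)$. Indeed, for $k\le n$ it is orthogonal to $\omega_k\mathbb R^\ell$ and has norm at most $3\kappa$. For $k=J$ it has norm at most $\kappa N$. In the other cases it is zero.

The remaining components come from the second summand of (3.9).

- For $k=2$, the term $W_0$ is maximal by (3.8), and it has the required subgradient $(2,0)$.
- For $k=3$, we have $W_0>0$ and $W_i-W_0=2\Delta^2-\Delta_i^2-\Delta\Delta_i\ge0$. So $W_i$ is maximal by (3.8). Its gradient $(s^{(i)},-\zeta_3e)$ is the required vector, because the $s$-component of $y^2$ is $2-2\beta_2=2s^{(i)}$.
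- For $k\ge4$, we have $s_k\le s_3-\beta_3\le s_*-3\lambda/10$ and $\Delta|\zeta_k|\le\Delta N^2=o(1)$. Hence $W_0<0$, and the zero term is maximal by (3.8).

At $k=N$ we have $F_S(x^N)=0$, so $y^{N-1}-x^N=0\in\partial F_S(x^N)$. This proves the claim. All three components of $x^N$ have norm $O(N^2)$. □

Since $0\le F_S\le F_{\{1,\dots,K\}}$, the lemma shows that every $f_S$ has minimum $0$ and a minimizer within distance $R=CN^2$ of $x^1$. This includes the case $S=\emptyset$.

The other weights never detect the terms $W_i$ with $i\in S$.

**Lemma 3.7.** *If $\theta\notin\bigcup_{i\in S}I_i$, then (1.2) produces the same iterates on $f_S$ as on $f_\emptyset$.*

*Proof.* Consider a proximal step for $F_\emptyset$ that moves the first coordinate from $s$ to $s'$. Since $F_\emptyset$ is nondecreasing in this coordinate, $s'\le s$. If $s'>s_*$, then $W_0>0$ at the new point, so $s'=s/2$. If $s'\le s_*$, then $s-s'\le1$.

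Let $s_k$ be the first coordinate of the $k$-th iterate on $f_\emptyset$. These observations give $s_2=2$, and either $s_3=1-\beta_2(\theta)$ or $s_3\le s_*$. In both cases $s_3\le1-\beta_2(0)$. Hence $s_4\le s_3-\beta_3<s_*$, and the sequence is nonincreasing afterwards. Thus no $s_k$ belongs to $U_i$ with $i\in S$. The result follows by induction from (3.8) and Lemma 2.4(i). □

For $1\le j\le2Q$, let $F^{(j)}$ be obtained from $F_\emptyset$ by deleting the terms $H_\nu$ with $\nu>j$, and let $f^{(j)}$ be its envelope. These functions depend on the vectors $e_\nu$ only through $e_1,\dots,e_j$. The next lemma shows that a step on $f_\emptyset$ uncovers at most one new direction.

**Lemma 3.8.** *Let $y=(s,z,v)$, and let $v^+$ be the last component of $\operatorname{prox}_{F^{(j)}}(y)$.*

*(i) $|v_\nu^+|\le|v_\nu|$ for $\nu>j$.*

*(ii) If $|v_\nu|\le\eta$ for all $\nu\ge j$, or if $\|v\|\ge4N^2$, then $f^{(j)}$ and $f_\emptyset$ have the same value and gradient at $y$.*

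*(iii) If $|v_{Q+1}|\le\eta$ or $\|v\|\ge4N^2$, then $f_S(y)\ge\rho^2/(72Q^2)$ for every $S$.*

*Proof.* Replace $v^+$ by $v^+-v_\nu^+e_\nu$. As $e_\nu$ is real, this increases neither the norm nor the distance to any subspace $\omega_k\mathbb R^\ell$. So $F^{(j)}$ does not increase if $\nu>j$, and it increases by at most $\eta|v_\nu^+|$ if $\nu\le j$. By the subgradient inequality at the proximal point, the increase is at least $|v_\nu^+|^2-|v_\nu||v_\nu^+|$. This proves (i), and also $|v_j^+|\le|v_j|+\eta$.

In the first case of (ii), it follows that $H_j(v^+)-H_\nu(v^+)\ge\eta(3\eta-2\eta-\eta)=0$ for $\nu>j$. In the second case $\|v^+\|\ge3N^2$, because $F^{(j)}$ is $(N+1)$-Lipschitz in $v$. Since $\eta\le\sqrt N$ and $6\eta^2Q\le N^2$, we then have

$$H_\nu(v^+)\le N^2+\sqrt N\|v^+\|\le H_0(v^+)\qquad(\nu\ge1).$$

In both cases $F_\emptyset=F^{(j)}$ at the proximal point, and Lemma 2.4(i) applies.

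For (iii), apply Lemma 2.4(ii) to $H_{Q+1}$ in the first case. This gives $f_S(y)\ge\eta^2(3Q-3/2)\ge\eta^2Q=\rho^2/(72Q^2)$. In the second case, $H_0$ gives the larger bound $3N^3-N^2/2$. □

*Proof of Theorem 3.3.* Take $\ell=2Q$, so that the dimension is $4Q+3$. Part (i) is Lemma 3.6.

For $\theta$ as in (ii), Lemma 3.7 allows us to compute the iterates on $f_\emptyset$. By induction, Lemma 3.8(i) and (ii) show that the last component of $x^k$ satisfies $v_\nu=0$ for all $\nu\ge k$, as long as $k\le Q$. Lemma 3.8(iii) then gives $f_S(x^k)\ge\rho^2/(72Q^2)$.

Finally, replace $f_S$ by $R^{-2}f_S(R\,\cdot)$ and $x^1$ by $x^1/R$. The new instance belongs to $\mathcal S$, and its iterates are the old ones divided by $R$. Since $\rho\ge cR$, part (ii) follows. □

**Remark 3.9.** The angle $\pi/4$ comes from the equality case of (3.2). When $\mu_k=\dot\xi_k$, the spiral $\xi_k=(1+\mathrm i)^k$ makes both terms on the right vanish. The projections in (3.7) realize this spiral as $\beta_k\to1$.

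## 4 The Complexity of Tuning

An oracle call returns $f(y)$ and $\nabla f(y)$ at an arbitrary point $y$. Methods may be adaptive and randomized, and they know $x^1$, $N$ and the two sequences. In the proofs we use $f_S$ before its final rescaling, which is the same for all $S$ and all vectors $e_\nu$.

Let $\mathcal Q(N,\delta)$ be the least number of calls with which some method finds, for every instance in $\mathcal S$ and with probability at least $2/3$, a weight $\hat\theta$ such that

$$E_N(\hat\theta)\le\min_\theta E_N(\theta)+\delta.$$

The first theorem shows that grid search has the optimal exponent.

**Theorem 4.1.** *Under Assumption 2.1, $\mathcal Q(N,\delta)\le CN^32^{N/2}/\delta$ for $0<\delta\le1$. For every $\varepsilon\in(0,1/2)$ there is $\delta_\varepsilon>0$ such that*

$$\mathcal Q(N,\delta)\ge2^{(1/2-\varepsilon)N}$$

*for all $0<\delta\le\delta_\varepsilon$ and all large $N$. The lower bound holds already in dimension $4N+3$.*

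*Proof.* By Theorem 3.2, a uniform grid of $CN^22^{N/2}/\delta$ weights contains an acceptable one. Evaluating $f(x^N(\theta))$ costs $N$ calls per weight. This proves the upper bound.

For the lower bound, use Theorem 3.3 with $Q=N$, and let $\delta_\varepsilon$ be half of its constant $c$. On $f_{\{i\}}$, a successful method must return a weight in $I_i$.

Run a method with $Q_0\le2^{(1/2-\varepsilon)N}$ calls on $f_\emptyset$. Mark the index $i$ if the output lies in $I_i$, or if the proximal point of some query has its first coordinate in $U_i$. At most $Q_0+1$ indices are marked. If $i$ is unmarked, then (3.8) and Lemma 2.4(i) show that the run on $f_{\{i\}}$ with the same random choices is identical, and so it fails. For uniform $i$, the success probability is therefore at most $(Q_0+1)/K\le1/2$. □

One could try to match the best weight without finding it, for example by restarting. The next theorem rules this out. Its proof uses the random rotation argument of [15].

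**Theorem 4.2.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1/2)$. Let $N$ be large and let $Q$ be an integer with $N\le Q\le2^{(1/2-\varepsilon)N}$. There is a dimension $d\le CQ^5$ with the following property. For every randomized method that makes $Q$ oracle calls and returns $\hat x\in\mathbb R^d$, some instance in $\mathcal S$ satisfies*

$$\min_\theta E_N(\theta)=0\qquad\text{and}\qquad \Pr\big[\phi(\hat x)-\phi^*\ge c/Q^2\big]\ge\tfrac12.$$

*Proof.* Choose $(e_1,\dots,e_{2Q})$ uniformly among orthonormal families in $\mathbb R^\ell$. Independently, choose $i$ uniformly from $\{1,\dots,K\}$. The instance is $f_{\{i\}}$, which has $E_N(\theta_i)=0$ by Lemma 3.6.

Consider an auxiliary run in which the $j$-th query is answered with $f^{(j)}$. Count the output as query $Q+1$, and let $v^{[j]}$ be the last component of query $j$. It depends only on $e_1,\dots,e_{j-1}$ and on the random choices of the method. Conditionally on these, each $e_\nu$ with $\nu\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\ell-Q$. Markov's inequality gives

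$$\Pr\big[\|v^{[j]}\|<4N^2\ \text{and}\ |v^{[j]}_\nu|>\eta\big]\le\frac{16N^4}{(\ell-Q)\eta^2}\le\frac{CQ^3}{\ell-Q}.$$

For a suitable $\ell\le CQ^5$, the union of these events over $j\le Q+1$ and $\nu\ge j$ has probability at most $1/4$.

The auxiliary run is independent of $i$. So the probability that one of its $Q$ proximal points has its first coordinate in $U_i$ is at most $Q/K\le1/4$.

Outside these two events, Lemma 3.8(ii), (3.8) and Lemma 2.4(i) show that every answer agrees with $f_{\{i\}}$. The auxiliary run is then the true run, and Lemma 3.8(iii) applies to its output. Averaging yields one instance for which the bound holds with probability at least $1/2$. Rescaling completes the proof. □

By Lemma 2.3, every fixed weight attains the order $1/Q^2$, so the bound is sharp. For any fixed $\varepsilon'>0$ and large $Q$, the theorem permits $N\le(2+\varepsilon')\log_2Q$. The best weight then solves the problem in logarithmically many iterations, while the given method still has error of order $1/Q^2$ after $Q$ calls. This applies in particular to the restarted methods of [13, 16].

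We finally consider learning the weight, in the framework of [8]. A learner receives complete descriptions of $M\ge1$ independent instances from an unknown distribution $\mathcal D$ on $\mathcal P$, and returns a weight $\hat\theta$. Let $\mathcal R(\theta)$ be the mean of $E_N(\theta)$ under $\mathcal D$. The lower bound below combines Theorem 3.3 with the argument of [7].

**Theorem 4.3.** *Let Assumption 2.1 hold and let $N$ be large.*

*(i) Some learner satisfies, for every $\mathcal D$,*

$$\mathbb E\,\mathcal R(\hat\theta)-\min_\theta\mathcal R(\theta)\le C\sqrt{(N+\log M)/M}.$$

*(ii) For every learner there is a distribution on instances in $\mathcal S$ of dimension $4N+3$ such that*

$$\min_\theta\mathcal R(\theta)=0\qquad\text{and}\qquad \mathbb E\,\mathcal R(\hat\theta)\ge c\min\{1,N/M\}.$$

*In particular, $\Theta(N)$ training problems are necessary and sufficient for each sufficiently small fixed tolerance.*

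*Proof.* By Theorem 3.2, a uniform grid of $CMN^23^N$ weights contains a minimizer of $\mathcal R$ up to $1/M$. Minimize the empirical mean of $E_N$ over this grid. Since $0\le E_N\le C$, Hoeffding's inequality and a union bound show that the expected largest deviation from $\mathcal R$ on the grid is at most $C\sqrt{(N+\log M)/M}$. This proves (i).

For (ii), use Theorem 3.3 with $\varepsilon=1/4$ and $Q=N$. Put $n_0=\lfloor N/4\rfloor$ and label $2^{n_0}$ of the intervals by the strings in $\{0,1\}^{n_0}$. Let $S(j,b)$ be the set of labels whose $j$-th bit is $b$, and let $\pi_0=\min\{1,n_0/(2M)\}$.

For a string $g$, let $\mathcal D_g$ give mass $\pi_0/n_0$ to the instance for $S(j,g_j)$, for each $j\le n_0$. Give the remaining mass to the instance $f=0$. The selected weight with label $g$ solves all these instances, so $\min\mathcal R=0$.

Now choose $g$ uniformly. A given index $j$ is absent from the sample with probability at least $1-M\pi_0/n_0\ge1/2$. Conditionally on its absence, $\hat\theta$ is independent of $g_j$. The intervals labelled by $S(j,0)$ and $S(j,1)$ are disjoint. So with conditional probability at least $1/2$, the instance for $S(j,g_j)$ has $E_N(\hat\theta)\ge c$. Summing over $j$ gives $\mathbb E\,\mathcal R(\hat\theta)\ge c\pi_0/4$ on average over $g$, and hence for some $g$. □

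## 5 Conclusion

Under Assumption 2.1, a mixture of two FISTA schemes can solve a problem exactly in $N$ iterations while both original schemes still have error of order $1/Q^2$ after $Q$ iterations, for any prescribed $Q\ge N$. In the worst case this gain is expensive to obtain. Finding the weight on smooth problems has the sharp exponential base $\sqrt2$, and learning it takes a number of examples linear in $N$. On quadratics, by contrast, Theorem 3.2 shows that a polynomial grid suffices.

Our examples depend on the horizon, and their dimension grows with it. We have not determined the cost of tuning in fixed dimension or for the LASSO. For general composite problems, our bounds place the exponential growth rate of the sensitivity between $\sqrt2$ and $3$.
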